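# How many concavity cuts certify a clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuy's concavity cuts have been proposed as a global method for k-means clustering with must-link and cannot-link constraints. We ask how many cuts are needed to prove that a clustering is optimal. Outside degenerate cases, the proposed cuts, which are placed at clusterings, never meet Tuy's stopping test. For freely placed cuts there is a sharp threshold. Let $n=O(d)$ patterns be drawn from two unit balls in $\mathbb R^d$ whose centers are at distance $\Delta$. A bounded number of cuts suffices if $\Delta>2$, and exponentially many are necessary if $\Delta<2$. We determine exactly how far pairwise constraints lower this threshold. For $k$ balls, the transition lies between $2$ and $2\sqrt{k-1}$.

**Keywords** Semi-supervised clustering · Concavity cuts · Optimality certificates · Stochastic ball model · Lower bounds

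## 1 Introduction

The k-means objective is a concave function of the membership matrix, and must-links and cannot-links are linear constraints on that matrix. Clustering can therefore be attacked with the cutting planes of Tuy (1964). Each cut discards a simplex on which the objective is no better than the best known value. The method stops, with a proof of optimality, when the remaining region fits in one such simplex.

In Xia and Peng (2005), this approach is developed for unconstrained clustering. In Xia (2008), it is extended to instance-level constraints. Finite convergence is argued there by counting clusterings, and the experiments halt after about twenty cuts at most. Aloise et al. (2012) report that the unconstrained version solves only small instances exactly. Ryner et al. (2024) minimize the same function by outer approximation when the dimension is low. For general concave programs, Porembski (2001) deepens the cuts by moving the cone, and Qu et al. (2023) strengthen them by semidefinite programming. We know of no analysis of how the number of concavity cuts depends on the data being clustered.

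Much more is known about convex relaxations. They are commonly tested on the stochastic ball model, in which the patterns are drawn from unit balls with centers at distance at least $\Delta$; see Awasthi et al. (2015) and Li et al. (2020). We put concavity cuts to the same test.

We first show that the cuts of Xia (2008) never remove the barycenter of the feasible region. We then allow any simplicial cone containing the current region, so that cuts may be built on earlier cuts. For two balls and $n=O(d)$, the least number of cuts drops from exponential in $n$ to bounded as $\Delta$ passes an explicit value $\Delta^*$. Without links $\Delta^*=2$, the distance at which the balls touch. If the links join the patterns in groups of size $r$, then $\Delta^*=2/\sqrt r$. The lower bound holds for every rule of choosing the cuts, even when the optimum is known in advance. The same $\Delta^*$ separates bounded from unbounded whenever $\ln n=o(d)$.

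The lower bound rests on covering a cube by simplices. Such coverings are classically bounded by comparing volumes; see Bliss and Su (2005). To obtain the exact constant we compare inscribed balls instead, in the spirit of Kadets (2005). We find these balls with Gaussian measure and Šidák's inequality, tools familiar from discrepancy theory (Rothvoss 2017).

Sect. 2 sets up the model, and Sect. 3 treats cuts at clusterings. The lower bounds are proved in Sect. 4 and the upper bounds in Sect. 5. Sect. 6 contains examples.

## 2 The mathematical model

*The concave program.* Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ be the patterns and let $k\ge2$. For a real $n\times k$ matrix $X$, put $n_j(X)=\sum_i x_{ij}$ and

$$\operatorname{SSE}(X)=\inf_{\mathbf c_1,\dots,\mathbf c_k}\sum_{i,j}x_{ij}\|\mathbf a_i-\mathbf c_j\|^2. \tag{1}$$

This function is concave, with values in $[-\infty,\infty)$. If the rows of $X$ sum to 1, and every column is zero or has positive sum, then (1) is the usual expression

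$$\operatorname{SSE}(X)=\sum_i\|\mathbf a_i\|^2-\sum_{j:\,n_j(X)>0}\frac{\|\sum_i x_{ij}\mathbf a_i\|^2}{n_j(X)}. \tag{2}$$

As in Xia (2008), the feasible region $D$ consists of the matrices $X\ge0$ with row sums 1 such that, for all $j$, $x_{ij}=x_{i'j}$ for must-linked pairs and $x_{ij}+x_{i'j}\le1$ for cannot-linked pairs. Its integer points are the *clusterings*. Let $\gamma$ be the least SSE of a clustering, and let

$$\Omega=\{X:\operatorname{SSE}(X)\ge\gamma\}.$$

This set is closed and convex.

*Cuts and certificates.* A *concavity cut* for a polytope $P\subseteq D$ is given by an apex $Z_0\in\Omega$, linearly independent directions $U_i$, and steps $\theta_i\in(0,\infty]$ such that

1. the cone $K=\{Z_0+\sum_i s_iU_i:s_i\ge0\}$ contains $P$;
2. $Z_0+sU_i\in\Omega$ for every $i$ and every real $s\in[0,\theta_i]$.

Let $\pi$ be an affine function with $\pi(Z_0+\sum_i s_iU_i)=\sum_i s_i/\theta_i$. The cut is the inequality $\pi\ge1$. Its *cell* is $S=\{X\in K:\pi(X)\le1\}$, which lies in $\Omega$. Tuy's original cut takes for $K$ the cone of a basic feasible solution of $P$. Cuts computed from an incumbent value larger than $\gamma$ also satisfy the definition.

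A *certificate* of length $N$ is a sequence of cuts $\pi_t\ge1$ for $D_{t-1}$, where $D_0=D$ and $D_t=D_{t-1}\cap\{\pi_t\ge1\}$, such that

$$\pi_N\le1\quad\text{on }D_{N-1}. \tag{3}$$

Condition (3) is Tuy's stopping test. A point of $D$ outside the first $t$ cells belongs to $D_t$, so the cells of a certificate cover $D$. Let $N^*$ be the least length of a certificate, with $N^*=\infty$ if there is none.

*The ball model.* Fix centers $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k\in\mathbb R^k\subseteq\mathbb R^d$ with minimum distance $\Delta>0$. There are $k$ classes of $n/k$ patterns each. A pattern of class $j$ is $\mathbf a_i=\boldsymbol\mu_j+\boldsymbol\xi_i$, where the $\boldsymbol\xi_i$ are independent and uniform in the unit ball. The partition into classes, under any labeling, is called *planted*.

The links are chosen in advance and agree with the classes. We allow cannot-links in this model only for $k=2$. Let $L_1,\dots,L_m$ be the connected components of the graph of all links, singletons included. The *type* of a component records how many patterns it has from each class. We fix types $g=1,\dots,q$ and constants $\phi_g>0$. There are $\phi_gn$ components of type $g$, each with $r_{gj}$ patterns of class $j$ and $r_g$ patterns in all.

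We let $n\to\infty$ with $\ln n=o(d)$. "With high probability" means with probability tending to 1. Constants may depend on the centers, the types and the $\phi_g$.

In each component $L_l$, choose a representative from the lowest class present, and call its row $\mathbf y_l$. A pattern $i\in L_l$ of the same class has row $\mathbf y_l$, and we set $\epsilon_i=1$. A pattern of the other class has this row with its two entries exchanged, and we set $\epsilon_i=-1$. This identifies $D$ with the set of nonnegative $m\times k$ matrices $Y$ with row sums 1. Put

$$\mathbf w_l=\sum_{i\in L_l}\epsilon_i\boldsymbol\xi_i. \tag{4}$$

**Lemma 1** *There are $\eta=o(1)$ and a constant $C$ such that, with high probability,*

$$|\boldsymbol\xi_i^T\boldsymbol\xi_{i'}-\delta_{ii'}|\le\eta,\qquad|\boldsymbol\mu_j^T\boldsymbol\xi_i|\le\eta\qquad\text{for all }i,i',j, \tag{5}$$

$$\sum_i(\boldsymbol\xi_i^T\mathbf u)^2\le C(1+n/d)\|\mathbf u\|^2\qquad\text{for all }\mathbf u\in\mathbb R^d. \tag{6}$$

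*Proof* The vectors $\sqrt{d+2}\,\boldsymbol\xi_i$ are isotropic with bounded subgaussian norm, and $\Pr(\|\boldsymbol\xi_i\|^2<1-\eta)\le\exp(-\eta d/2)$. Each inequality in (5) therefore fails with probability at most $2\exp(-c\eta^2d)$, and a union bound gives (5). An $n\times d$ matrix with independent rows of this kind has norm $O(\sqrt n+\sqrt d)$ with high probability (Vershynin 2012, Theorem 5.39). This gives (6). □

We use no other property of the noise. Error terms $o(1)$ below tend to zero as $n\to\infty$ and $\eta\to0$, uniformly over the components and over the data satisfying (5).

*The reduced model.* Let $p$ be a real $q\times k$ matrix with row sums 1. Let $X(p)$ be the membership matrix in which $\mathbf y_l$ is row $g$ of $p$ for every component of type $g$. Put $\nu_j(p)=n_j(X(p))/n$. Let $nf(p)$ be the value of (1) at $X(p)$ when every $\boldsymbol\xi_i$ is replaced by zero. The functions $\nu_j$ and $f$ do not depend on $n$, and $f$ is concave.

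We also need a perturbation of $X(p)$. Let $L_l$ have type $g$, and let $\mathbf e_j$ denote the $j$th unit vector. Add $sn(\mathbf e_j-\mathbf e_{j'})$ to $\mathbf y_l$, and subtract $(s/\phi_g)(\mathbf e_j-\mathbf e_{j'})$ from the row of every component of type $g$. Call the result $X_l(p;j,j',s)$.

**Lemma 2** *Assume (5). Both $\gamma$ and the value $\gamma_0$ of the planted clustering equal $n(1+o(1))$. Fix $p$ such that every column of $X(p)$ is zero or has positive sum. Then $\operatorname{SSE}(X(p))=n(1+f(p)+o(1))$. If $j\ne j'$ and $\nu_j(p),\nu_{j'}(p)>0$, then for fixed $s$,*

$$\frac1n\operatorname{SSE}\big(X_l(p;j,j',s)\big)=1+f(p)-s^2r_g\Big(\frac1{\nu_j(p)}+\frac1{\nu_{j'}(p)}\Big)+o(1). \tag{7}$$

*Proof* By (5), all squared distances between patterns are at least $2-o(1)$. A cluster of size $t\ge1$ thus costs at least $(t-1)(1-o(1))$. Hence $(n-k)(1-o(1))\le\gamma\le\gamma_0\le\sum_i\|\boldsymbol\xi_i\|^2$, which proves the first claim.

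Condition (5) also gives $\|\mathbf w_l\|^2=r_g+o(1)$, and $\|\sum_i t_i\boldsymbol\xi_i\|=o(n)$ for bounded coefficients $t_i$. The perturbation preserves the average row of each type. So it changes neither the column sums nor the contribution of the centers to the vectors $\sum_i x_{ih}\mathbf a_i$. Up to an error $o(n)$, the contribution of the noise is $sn\mathbf w_l$ for $h=j$, is $-sn\mathbf w_l$ for $h=j'$, and is zero otherwise. Without the perturbation it is $o(n)$ in every column. Now substitute into (2). The inner products between noise and centers are negligible by (5). □

*The threshold for two clusters.* For $k=2$, describe $p$ by $\mathbf z\in\mathbb R^q$. Here $z_g$ equals $x_{i1}-x_{i2}$ on the patterns of type $g$ in class 1, and $x_{i2}-x_{i1}$ on those in class 2. Then $p\ge0$ means $\mathbf z\in[-1,1]^q$. Define

$$v_j=2\sum_g\phi_gr_{gj}z_g,\qquad Q(\mathbf z)=1-\frac{v_1^2+v_2^2}2,\qquad\psi(\mathbf z)=\sum_g\phi_g\sqrt{r_g}\,(1-|z_g|).$$

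With $t=(v_1-v_2)/2$ and $u=(v_1+v_2)/2$, we have $\nu_1=(1+t)/2$ and $\nu_2=(1-t)/2$. When $\nu_1,\nu_2>0$, formula (2) gives $f=\frac{\Delta^2}4\big(1-\frac{u^2}{1-t^2}\big)$, that is,

$$\nu_1\nu_2f=\Delta^2Q/16. \tag{8}$$

The threshold will be

$$\Delta^*=\max\left\{\frac{2\psi(\mathbf z)}{\sqrt{Q(\mathbf z)}}:\ \mathbf z\in\{0,1\}^q,\ \mathbf z\ne(1,\dots,1)\right\}. \tag{9}$$

## 3 Cuts at clusterings

In this section the data and the links are arbitrary, and $l$ ranges over the must-link closures. Consider a clustering that puts closure $l$, of size $r_l$, in cluster $j(l)$, of size $n_{j(l)}$. Restricted to $D$, the cut of Xia (2008, Sect. 4.2.2) reads

$$\pi(Y)=\sum_l\sum_{j\ne j(l)}\frac{y_{lj}}{\theta_{lj}}\ge1,\qquad 0<\theta_{lj}\le\frac{n_{j(l)}}{r_l}. \tag{10}$$

The step $\theta_{lj}$ is 1 if a cannot-link blocks the move of closure $l$ to cluster $j$. Otherwise it is chosen so that the extended edge stays in $\Omega$.

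**Proposition 1** *Suppose that the clustering has at least two nonempty clusters. If $k=2$, suppose also that the mean of some closure differs from the centroid of its cluster. Then the matrix with all entries $1/k$ lies in $D$ and satisfies (10) strictly. Hence no sequence of such cuts meets the stopping test (3).*

*Proof* The matrix is feasible because $2/k\le1$. If $k'$ clusters are nonempty, the value of $\pi$ at this matrix is at least

$$\frac{k-1}k\sum_l\frac{r_l}{n_{j(l)}}=\frac{k-1}k\,k'.$$

This exceeds 1 for $k\ge3$ and equals 1 for $k=2$. In the latter case, take a closure whose mean differs from its centroid. It is not a whole cluster, so $n_{j(l)}/r_l>1$. After a step of length $n_{j(l)}/r_l$, column $j(l)$ has sum zero while $\sum_i x_{i,j(l)}\mathbf a_i\ne\mathbf 0$. So (1) equals $-\infty$ there. Thus the bound on this closure's step in (10) is strict. □

Proposition 1 does not prevent these cuts from finding an optimal clustering. It shows that meeting (3) requires other cones.

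## 4 Lower bounds

In Sect. 4.1 we show that a cell contains no large ball of high dimension. In Sect. 4.2 we show that a convex set whose Gaussian measure is not too small does contain one. The two facts are combined in Sect. 4.3.

### 4.1 Balls in a cell

Fix $X^0\in D$ with centroids $\mathbf c_j$ (arbitrary for empty clusters) and column sums $n_j$, where $n_1,n_2>0$. Put $n_0=n_1n_2/(n_1+n_2)$, and choose $R>0$ with

$$R^2\ge n_0\big(\operatorname{SSE}(X^0)-\gamma\big). \tag{11}$$

Define the linear map

$$F(X)=\frac{n_0}{n_1}\sum_i x_{i1}(\mathbf a_i-\mathbf c_1)-\frac{n_0}{n_2}\sum_i x_{i2}(\mathbf a_i-\mathbf c_2).$$

**Lemma 3** *There is an affine function $G$ such that $G(X^0)\le R$ and $\|F(X)\|\le G(X)$ for all $X\in\Omega$.*

*Proof* Let $\mathbf v$ be a unit vector. In (1), use the centers $\mathbf c_1+R\mathbf v/n_1$, $\mathbf c_2-R\mathbf v/n_2$, $\mathbf c_3,\dots,\mathbf c_k$. For $X\in\Omega$ the resulting sum is at least $\gamma$. Expanding the squares gives $\mathbf v^TF(X)\le G(X)$, where

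$$G(X)=\frac{n_0}{2R}\Big(\sum_{i,j}x_{ij}\|\mathbf a_i-\mathbf c_j\|^2-\gamma\Big)+\frac{Rn_0}2\Big(\frac{n_1(X)}{n_1^2}+\frac{n_2(X)}{n_2^2}\Big).$$

At $X^0$ the first term is at most $R/2$ by (11), and the second equals $R/2$. □

For a linear map $A$ on $\mathbb R^d$ and a subspace $V$, let $\operatorname{tr}_VA$ be the sum of $\mathbf u^TA\mathbf u$ over an orthonormal basis of $V$. The next lemma adapts the classical fact that the circumradius of a $d$-simplex is at least $d$ times its inradius (see Klamkin and Tsintsifas 1979).

**Lemma 4** *Let $S$ be a cell, $V\subseteq\mathbb R^d$ a subspace, and $\Lambda:\mathbb R^d\to\mathbb R^{n\times k}$ a linear map. If $X+\Lambda\mathbf u\in S$ for all $\mathbf u\in V$ with $\|\mathbf u\|\le1$, then $\operatorname{tr}_V(F\Lambda)\le G(X)$.*

*Proof* Put $\lambda_0=1-\pi$ and $G_0=G(Z_0)$. For finite $\theta_i$, put $Z_i=Z_0+\theta_iU_i$, $\lambda_i=s_i/\theta_i$ and $G_i=G(Z_i)$. For infinite $\theta_i$, put $Z_i=U_i$ and $\lambda_i=s_i$, and let $G_i$ be the slope of $G$ along $U_i$. The $\lambda_i$ are affine and nonnegative on $S$, and on $S$ we have

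$$F=\sum_i\lambda_iF(Z_i),\qquad G=\sum_i\lambda_iG_i.$$

Lemma 3 gives $\|F(Z_i)\|\le G_i$. For an infinite step, this follows by passing to the limit along the ray.

For $\mathbf u\in V$, write $\lambda_i(X+\Lambda\mathbf u)=\lambda_i(X)+\mathbf b_i^T\mathbf u$ with $\mathbf b_i\in V$. Nonnegativity on the unit ball gives $\|\mathbf b_i\|\le\lambda_i(X)$. Since $F\Lambda\mathbf u=\sum_i(\mathbf b_i^T\mathbf u)F(Z_i)$, we obtain

$$\operatorname{tr}_V(F\Lambda)=\sum_i\mathbf b_i^TF(Z_i)\le\sum_i\lambda_i(X)G_i=G(X).\qquad\square$$

### 4.2 Balls in a set of large Gaussian measure

Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$. Relations between Gaussian measure and inradius have been widely studied; see Latała and Oleszkiewicz (2005). We need a version without symmetry and with no loss in the radius.

**Lemma 5** *Let $A$ be a closed convex subset of a Euclidean space $W$, with standard Gaussian measure $\exp(-h)>0$, and let $\tau>0$. Then there are $\mathbf x\in A$ and a subspace $V\subseteq W$ of codimension at most $h/\bar\Phi(\tau)$ such that $\mathbf x+\tau\mathbf u\in A$ for all $\mathbf u\in V$ with $\|\mathbf u\|\le1$.*

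*Proof* Let $\mathbf y$ be standard Gaussian in $W$. Let $\mathbb E_A$ denote expectation conditional on $\mathbf y\in A$, and put $\mathbf x=\mathbb E_A\mathbf y\in A$.

Start with $V_1=W$. Suppose that $\mathbf x+\tau\mathbf u\notin A$ for some $\mathbf u$ in the unit ball of $V_i$. By separation, there is $\mathbf b_i$ with $\mathbf b_i^T(\mathbf y-\mathbf x)<\tau\mathbf b_i^T\mathbf u$ on $A$. Taking $\mathbf y=\mathbf x$ shows that the projection $\mathbf v_i$ of $\mathbf b_i$ onto $V_i$ is nonzero. Scale so that $\|\mathbf v_i\|=1$, and put $V_{i+1}=V_i\cap\mathbf v_i^\perp$. This process stops after some number $t$ of steps, and it remains to bound $t$.

The $\mathbf v_i$ are orthonormal. The function $\ell_i(\mathbf y)=(\mathbf b_i-\mathbf v_i)^T(\mathbf y-\mathbf x)$ depends only on the coordinates along $\mathbf v_1,\dots,\mathbf v_{i-1}$, and $\mathbb E_A\ell_i=0$. Put

$$\Psi(\mathbf y)=\prod_{i=1}^t\frac{\mathbf 1\{\mathbf v_i^T(\mathbf y-\mathbf x)\le\tau-\ell_i(\mathbf y)\}}{\Phi(\tau-\ell_i(\mathbf y))}.$$

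All the indicators equal 1 on $A$. Integrating the coordinates in reverse order shows that $\Psi$ has mean 1 under the standard Gaussian shifted to $\mathbf x$. Hence

$$1\ge\exp(-h)\,\mathbb E_A\big[\Psi(\mathbf y)\exp(\mathbf x^T\mathbf y-\|\mathbf x\|^2/2)\big].$$

Apply Jensen's inequality to the logarithm, and then to the convex function $-\ln\Phi$:

$$h\ge\frac{\|\mathbf x\|^2}2+\sum_{i=1}^t\mathbb E_A\big[-\ln\Phi(\tau-\ell_i)\big]\ge-t\ln\Phi(\tau)\ge t\,\bar\Phi(\tau).\qquad\square$$

### 4.3 The number of cuts

We first give a bound for arbitrary data. Keep $X^0$ and $R$ as in (11), and let $E_{ij}$ denote the matrix units. Choose any vectors $\boldsymbol\xi_i$ such that the differences $\mathbf a_i-\boldsymbol\xi_i$ span a space of dimension at most $d_0$. Choose disjoint sets of patterns $L_1,\dots,L_m$ and signs $\epsilon_i$ such that the vectors (4) are nonzero and

$$X^0+\sum_l t_lH_l\in D\quad\text{for all }\mathbf t\in[-1,1]^m,\qquad H_l=\frac12\sum_{i\in L_l}\epsilon_i(E_{i1}-E_{i2}). \tag{12}$$

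Put

$$M=\frac12\sum_l\frac{\mathbf w_l\mathbf w_l^T}{\|\mathbf w_l\|},\qquad\alpha=\frac R{\operatorname{tr}M},\qquad\kappa=\frac{\operatorname{tr}M}{\|M\|},$$

where $\|M\|$ is the operator norm.

**Theorem 1** *For all $b,\tau>0$,*

$$N^*\ge(1-\alpha)\kappa-d_0-1, \tag{13}$$

$$\ln N^*\ge\big((1-\alpha/b)\kappa-d_0-2\big)\bar\Phi(b\tau)+m\ln\big(1-2\bar\Phi(\tau)\big). \tag{14}$$

*Proof* Define $\Lambda\mathbf u=\sum_l(\mathbf w_l^T\mathbf u/\|\mathbf w_l\|)H_l$. With $\mathbf c=n_0\mathbf c_1/n_1+n_0\mathbf c_2/n_2$, we have $F(H_l)=\frac12\sum_{i\in L_l}\epsilon_i(\mathbf a_i-\mathbf c)$. Let $W_0$ be the orthogonal complement of $\mathbf c$ and all the $\mathbf a_i-\boldsymbol\xi_i$. For $\mathbf u\in W_0$ we get $\mathbf u^TF\Lambda\mathbf u=\mathbf u^TM\mathbf u$. So every subspace $V\subseteq W_0$ satisfies

$$\operatorname{tr}_V(F\Lambda)\ge\operatorname{tr}M-(d-\dim V)\|M\|. \tag{15}$$

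Take a certificate of length $N$, and let $S_t$ be the first cell containing $X^0$. Then $X^0\in D_{t-1}$. Let $V$ consist of those $\mathbf u\in W_0$ for which $\pi_1,\dots,\pi_t$ are constant in the direction $\Lambda\mathbf u$. Thus $d-\dim V\le N+d_0+1$. For $\mathbf u$ in the unit ball of $V$, the point $X^0+\Lambda\mathbf u$ lies in $D$ by (12), hence in $D_{t-1}$, and hence in $S_t$. Lemmas 3 and 4 together with (15) give (13).

For (14), let $W\subseteq W_0$ be the subspace on which $G(X^0+\Lambda\mathbf u)=G(X^0)$, and let $\mathbf y$ be standard Gaussian in $W$. The inequality of Šidák (1967) states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So, by (12),

$$\Pr(X^0+\Lambda\mathbf y/\tau\in D)\ge(1-2\bar\Phi(\tau))^m.$$

The cells cover $D$. For some cell $S$, the set $A=\{\mathbf y\in W:X^0+\Lambda\mathbf y/\tau\in S\}$ therefore has measure $\exp(-h)$ with

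$$h\le\ln N-m\ln(1-2\bar\Phi(\tau)).$$

Apply Lemma 5 with radius $b\tau$, and put $X=X^0+\Lambda\mathbf x/\tau$. Then $G(X)\le R$, and $X+b\Lambda\mathbf u\in S$ on the unit ball of a subspace $V\subseteq W$ with $d-\dim V\le d_0+2+h/\bar\Phi(b\tau)$. Lemma 4 and (15) give

$$\operatorname{tr}M-\big(d_0+2+h/\bar\Phi(b\tau)\big)\|M\|\le R/b.$$

Combining the last two displays gives (14). □

We now return to the ball model. We say that the links are *$r$-uniform* if every component is a must-link closure of size $r$. The case $r=1$ means that there are no links.

**Theorem 2** *Let $\Delta_0=\Delta^*$ if $k=2$, and let $\Delta_0=2/\sqrt r$ if $k\ge3$ and the links are $r$-uniform. Suppose that $\Delta/\Delta_0<\beta<1$, and put $\underline n=\min(n,d)$. Then there is $c>0$ such that, with high probability,*

$$N^*\ge c\,\underline n\qquad\text{and}\qquad\ln N^*\ge c\,\underline n\,(\underline n/n)^{\beta^2/(1-\beta^2)}.$$

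*In particular, if $\Delta<\Delta_0$ and $n=O(d)$, then $N^*\ge\exp(c'n)$ for some $c'>0$.*

*Proof* For $k=2$, let $X^0=X(p)$ correspond to a maximizer $\mathbf z$ in (9). Use in (12) the components whose type has $z_g=0$. By Lemma 2 and (8), we may take $R=n(\Delta\sqrt{Q(\mathbf z)}/4+o(1))$. Also $\operatorname{tr}M=n(\psi(\mathbf z)/2+o(1))$.

For $k\ge3$, number the classes so that $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|=\Delta$. Let $X^0$ split every pattern of classes 1 and 2 evenly between clusters 1 and 2, and keep the other classes in their own clusters. Use in (12) the components of classes 1 and 2. Here $n_0=n/(2k)$ and $f=\Delta^2/(2k)$. So we may take $R=n(\Delta/(2k)+o(1))$, while $\operatorname{tr}M=n(1/(k\sqrt r)+o(1))$.

In both cases $\alpha=\Delta/\Delta_0+o(1)$, and we may take $d_0=k$. The Cauchy–Schwarz inequality and (6) give $\|M\|=O(1+n/d)$. Hence $\kappa$ is at least a constant multiple of $\underline n$, and (13) proves the first bound.

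Fix $b\in(\Delta/\Delta_0,\beta)$ and write $x=\exp(-\tau^2/2)$. Then $2\bar\Phi(\tau)\le x$, and $\bar\Phi(b\tau)$ is at least a constant multiple of $x^{\beta^2}$. For $x\le1/4$, inequality (14) therefore gives

$$\ln N^*\ge c_1\underline n\,x^{\beta^2}-2nx$$

with a constant $0<c_1\le1$. Choose $\tau$ so that $x^{1-\beta^2}=c_1\underline n/(4n)$. The right-hand side becomes $\frac12c_1\underline n\,x^{\beta^2}$, which is the second bound. □

*Remark 1* If $d\le n\le d^{\lambda}$ with $\lambda<(\Delta_0/\Delta)^2$, the bound is still exponential in a power of $n$. Theorem 2 also remains true when $\gamma$ is replaced by $(1-\varepsilon)\gamma$ for a small fixed $\varepsilon>0$, since $\alpha$ changes by only $O(\varepsilon)$. So a small optimality tolerance does not help.

## 5 Short certificates

Let $B$ be the polytope of nonnegative $q\times k$ matrices with row sums 1. For $Y\in D$, let $\bar Y\in B$ be the matrix whose row $g$ is the average of the rows of type $g$. We shall construct cuts that involve only $\bar Y$, and so work in a space of fixed dimension. Sect. 5.1 lifts simplices from that space to $D$. Sect. 5.2 gives a condition under which finitely many of them suffice, and Sect. 5.3 verifies it.

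### 5.1 Lifting a simplex

Choose a label $\sigma(g)$ for each type, and put $I=\{(g,j):j\ne\sigma(g)\}$. The entries $p_e$ with $e\in I$ are coordinates on the affine hull of $B$. Let $T$ be a simplex in this space, with vertices $p^0$ and $p^e$ and barycentric coordinates $\beta_0$ and $\beta_e$ $(e\in I)$. Given weights $\omega_e>0$, put

$$Z_0=X(p^0),\qquad Z_{lj}=X_l\big(p^e;j,\sigma(g),\phi_g/\omega_e\big), \tag{16}$$

where $L_l$ has type $g$ and $e=(g,j)\in I$.

**Lemma 6** *Let $P\subseteq B$. Suppose that $\beta_e(p)\ge\omega_ep_e$ for all $p\in P$ and $e\in I$, and that the points (16) lie in $\Omega$. Then $\beta_0(\bar Y)\le0$ is a concavity cut for every polytope contained in $\{Y\in D:\bar Y\in P\}$. Its cell has the vertices (16).*

*Proof* On the affine hull of $D$, define

$$\lambda_0=\beta_0(\bar Y),\qquad\lambda_{lj}=\frac{\beta_e(\bar Y)+\omega_e(y_{lj}-\bar Y_e)}{\phi_gn}.$$

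The sum of $\lambda_{lj}$ over the components of type $g$ is $\beta_e(\bar Y)$, so all the $\lambda$'s sum to 1. For $j\ne\sigma(g)$, coordinate $(l,j)$ of the combination of the points (16) with these coefficients is

$$\bar Y_e+\frac{\phi_gn\lambda_{lj}-\beta_e(\bar Y)}{\omega_e}=y_{lj}.$$

There are $m(k-1)+1$ points in (16), and $\dim D=m(k-1)$. So they form a simplex with barycentric coordinates $\lambda$. If $Y\in D$ and $\bar Y\in P$, then every $\lambda_{lj}\ge0$. Hence $Y$ lies in the cone of this simplex at $Z_0$. The corresponding cut is $\lambda_0\le0$. □

### 5.2 Finite termination

For $p\in B$, define

$$\rho(p)=\sum_g\phi_g\sqrt{r_g}\ \min_{\sigma}\sum_{j\ne\sigma}p_{gj}\sqrt{\frac1{\nu_j(p)}+\frac1{\nu_\sigma(p)}}, \tag{17}$$

where $j$ and $\sigma$ range over the labels with positive entries in row $g$. Note that $p_{gj}>0$ implies $\nu_j(p)>0$.

**Theorem 3** *Suppose that $\rho(p)^2<f(p)$ for every $p\in B$ such that $X(p)$ is not planted. Then there is a constant $N$, independent of $n$ and $d$, such that with high probability the planted clustering is optimal and $N^*\le N$.*

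*Proof* We use only cuts whose cells lie in $\{\operatorname{SSE}\ge\gamma_0\}\subseteq\Omega$. A certificate made of such cuts also proves that $\gamma=\gamma_0$.

Call a closed set $P\subseteq B$ *reachable* if there is $N$ with the following property: for all large $n$, all small $\eta$, and all data satisfying (5), some sequence of at most $N$ such cuts leaves only points with $\bar Y\in P$. The set $B$ is reachable. The intersection of two reachable sets is reachable, because the two sequences can be applied one after the other.

Let $P^*$ be the intersection of all reachable sets. By compactness, every open set containing $P^*$ contains a reachable set. If $P^*$ is empty, then the empty set is reachable, and the first cut that leaves nothing satisfies (3). So suppose that $P^*\ne\emptyset$.

Let $A$ be the $q\times k$ matrix with entries $A_{gj}=2j$. Let $p^*$ be a point of $P^*$ farthest from $A$ in the Frobenius norm. Then

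$$\ell(p):=\langle p^*-A,\,p^*-p\rangle\ge\tfrac12\|p-p^*\|^2\qquad(p\in P^*). \tag{18}$$

We construct a reachable set that misses $p^*$, which is a contradiction.

*Case 1* $X(p^*)$ is planted.

Let $\sigma(g)$ be the label of type $g$ at $p^*$, and use the edge cone of $D$ at $X(p^*)$. The point reached by a step $sn$ along an edge is $X_l(p';j,\sigma(g),s)$, where $p'=p^*+(s/\phi_g)(E_{gj}-E_{g\sigma(g)})$. The function $f$ is concave, vanishes at $p^*$, and is positive at the midpoints of the edges of $B$. So $f(p')\ge cs$ for small $s$, with $c>0$. The subtracted term in (7) is $O(s^2)$.

For a fixed small $s$, all these points therefore have SSE above $\gamma_0$. With all steps equal to $sn$, the cut is $\sum_{(g,j)\in I}\phi_g\bar Y_{gj}\ge s$. It excludes $p^*$.

*Case 2* $X(p^*)$ is not planted.

Let $\sigma(g)$ attain the minimum in (17) at $p^*$, and choose $b$ with $\rho(p^*)<b<\sqrt{f(p^*)}$. Let $I_0$ consist of the pairs $(g,j)\in I$ with $\nu_j(p^*)=0$, and let $I_1=I\setminus I_0$. An empty cluster can occur only without cannot-links. Its column in $X(p)$ then consists of entries $p_e$ with $e\in I_0$.

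*(1) The simplex.* Let $\mathcal A$ be the space of $q\times k$ matrices with row sums zero and zero entries on $I_0$. Its dimension is $|I_1|$. If $(g,j)\in I_1$, the slope of $\ell$ along $E_{gj}-E_{g\sigma(g)}\in\mathcal A$ is $2(j-\sigma(g))-(p^*_{gj}-p^*_{g\sigma(g)})\ne0$. So, if $I_1\ne\emptyset$, the directions of $\mathcal A$ along which $\ell$ is constant form a space of dimension $|I_1|-1$. Choose matrices $u_e$ $(e\in I_1)$ of norm at most 1 that span this space and sum to zero.

Choose $\zeta>0$ with $\rho(p^*)/b+\zeta|I_1|<1$, and let $\delta>0$ be small. For $e\in I_0$, put $\omega_e=1/\delta$ and $\beta_e(p)=\omega_ep_e$. For $e=(g,j)\in I_1$, put

$$\omega_e=\frac{\phi_g}b\sqrt{\frac{r_g}{\nu_j(p^*)}+\frac{r_g}{\nu_{\sigma(g)}(p^*)}},\qquad\beta_e(p)=\omega_ep_e+\zeta\chi_e(p),$$

$$\chi_e(p)=1+\frac{\langle u_e,p-p^*\rangle}\delta+\frac{\ell(p)}{\delta^2}.$$

Let $\beta_0=1-\sum_e\beta_e$. Let $T$ be the subset of the affine hull of $B$ on which $\beta_0$ and all the $\beta_e$ are nonnegative. We have $\beta_0(p^*)=1-\rho(p^*)/b-\zeta|I_1|>0$, and $p^*\in T$.

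Let $p=p^*+w\in T$, so that $0\le\beta_e(p)\le1$ for all $e$. Then $|w_e|\le\delta$ for $e\in I_0$, and $\chi_e(p)=O(1+\|w\|)$ for $e\in I_1$, with constants independent of $\delta$. If $I_1\ne\emptyset$, averaging over $I_1$ gives $\ell(p)=O(\delta^2(1+\|w\|))$, and then $\langle u_e,w\rangle=O(\delta(1+\|w\|))$. The linear forms in $w$ just bounded vanish together only at $w=0$. Hence $\|w\|=O(\delta(1+\|w\|))$, and so $\|w\|=O(\delta)$.

In particular, $T$ is nonempty and bounded. So $p\mapsto(\beta_e(p))_{e\in I}$ is an affine bijection, and $T$ is a simplex with barycentric coordinates $\beta$.

*(2) The vertices.* At each vertex of $T$ the coordinates in $I_0$ vanish, except that $p^e_e=\delta$ for $e\in I_0$. So Lemma 2 applies at every vertex when $\delta$ is small. Moreover, $f$ tends to $f(p^*)$ at every vertex as $\delta\to0$. Indeed, the clusters that are nonempty at $p^*$ contribute continuously, and any other cluster contributes $O(\delta)$.

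Consider the subtracted term in (7) for the point $Z_{lj}$ of (16). If $e\in I_1$, it tends to $b^2$ by the choice of $\omega_e$. If $e\in I_0$, then $s=\phi_g\delta$ and $\nu_j(p^e)=\phi_gr_g\delta$, so it tends to 0. Since $b^2<f(p^*)$, we can fix $\delta$ so that all the points (16) have SSE above $\gamma_0$ for large $n$ and small $\eta$.

*(3) The cone.* For $p\in P^*$, put $x=\|p-p^*\|/\delta$. By (18), $\chi_e(p)\ge1-x+x^2/2>0$. Hence there is a reachable set $P$ on which all the $\chi_e$ are positive. On $P$ we have $\beta_e(p)\ge\omega_ep_e$ for every $e\in I$. By Lemma 6, the set $P\cap\{\beta_0\le0\}$ is reachable. It misses $p^*$. □

### 5.3 The threshold

**Theorem 4** *Suppose that either*

1. *$k=2$ and $\Delta>\Delta^*$; or*
2. *the links are $r$-uniform and $\Delta>2\sqrt{(k-1)/r}$.*

*Then with high probability the planted clustering is optimal, and $N^*$ is bounded by a constant independent of $n$ and $d$.*

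*Proof* We check the hypothesis of Theorem 3.

In case (1), the function $\Delta^*\sqrt Q-2\psi$ is concave on $[0,1]^q$. By (9) it is nonnegative at the vertices, hence on all of $[0,1]^q$. Replacing each $z_g$ by $|z_g|$ preserves $\psi$ and does not increase $Q$. Therefore $2\psi\le\Delta^*\sqrt Q$ on $[-1,1]^q$.

If one cluster is empty, then $\rho=0$ and $f=\Delta^2/4$. Otherwise (17) and (8) give

$$\rho=\frac{2\psi}{4\sqrt{\nu_1\nu_2}},\qquad\sqrt f=\frac{\Delta\sqrt Q}{4\sqrt{\nu_1\nu_2}}.$$

So $\rho^2<f$ unless $Q=0$. But $Q=0$ puts each class wholly in one cluster, and then $X(p)$ is planted.

In case (2), the types are the classes and $\phi_g=1/(kr)$. Let $t_j=\sum_gp_{gj}=k\nu_j$, and restrict all sums to nonempty clusters. Put

$$\Gamma=k-\sum_{j,g}\frac{p_{gj}^2}{t_j}=2\sum_j\sum_{g<g'}\frac{p_{gj}p_{g'j}}{t_j}.$$

Then $\Gamma>0$ unless $p$ is a permutation matrix, and

$$f(p)=\sum_j\sum_{g<g'}\frac{p_{gj}p_{g'j}}{kt_j}\|\boldsymbol\mu_g-\boldsymbol\mu_{g'}\|^2\ge\frac{\Delta^2}{2k}\,\Gamma.$$

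Bound the minimum in (17) by the average with weights $p_{g\sigma}$, and apply the Cauchy–Schwarz inequality. With sums over ordered pairs $j\ne\sigma$,

$$\rho(p)^2\le\frac1{kr}\Big(\sum_g\sum_{j\ne\sigma}p_{gj}p_{g\sigma}\Big)\Big(\sum_g\sum_{j\ne\sigma}p_{gj}p_{g\sigma}\Big(\frac1{t_j}+\frac1{t_\sigma}\Big)\Big).$$

The first bracket is at most $k-1$. The second equals $2\sum_{j,g}p_{gj}(1-p_{gj})/t_j\le2\Gamma$. So $\rho(p)^2\le2(k-1)\Gamma/(kr)<f(p)$ whenever $\Gamma>0$. □

For $k=2$, Theorems 2 and 4 meet at $\Delta^*$.

## 6 Examples

*Components of equal size.* Let $k=2$, and let every component have $r$ patterns. For $\mathbf z\in\{0,1\}^q$, let $x$ be the fraction of patterns whose type has $z_g=0$. Then $\psi=x/\sqrt r$ and $Q\ge1-(v_1+v_2)/2=x$. The maximum in (9) is thus attained at $\mathbf z=\mathbf 0$, and

$$\Delta^*=2/\sqrt r.$$

It does not matter whether the links are must-links or cannot-links. For $\sqrt2<\Delta<2$ and $n=O(d)$, linking the patterns in pairs reduces the number of cuts from exponential to bounded.

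*One supervised class.* Let $k=2$. Divide class 1 into must-link closures of size $r$, and leave class 2 without links. The three candidates in (9) are $1+1/\sqrt r$, $\sqrt2$ and $\sqrt{2/r}$. Hence $\Delta^*=\max(1+1/\sqrt r,\sqrt2)$. Enlarging the closures beyond size 6 does not lower the threshold further.

*Five cuts at vertices.* Let $k=2$ and $\Delta\ge10$, with no links. Use one coordinate $z_i\in[-1,1]$ per pattern, and define $t$ and $u$ from the class averages $v_1,v_2$ as in Sect. 2. Consider a point whose coordinates are bounded, apart from one or two changes of size $s_an$. The computation in Lemma 2 shows that its SSE exceeds $\gamma_0$ for large $n$ if $t^2+u^2+4\sum_as_a^2/\Delta^2$ is at most a constant less than 1.

Cut at the two planted vertices and the two one-cluster vertices, with steps $0.9n$. This leaves $|t|,|u|\le0.1$. Take a basic feasible solution with $t=u=0.1$ and one basic coordinate in each class. Each of its $n-2$ edges that move a nonbasic coordinate admits the step $10n/3$. The other two edges admit a decrease of $t$ or $u$ by 1. On the remaining region, $\pi_5\le2n/(10n/3)+0.2+0.2=1$. So five cuts suffice, although by Proposition 1 no number of cuts of the form (10) does.

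*Comparison with semidefinite programming.* Li et al. (2020, Theorem 3.1) prove that the Peng–Wei relaxation is exact under a proximity condition. For all clusters $j\ne j'$, each pattern of cluster $j$ must lie on its own side of the bisector of the two centroids, at distance greater than $\frac12\big((1/n_j+1/n_{j'})\sum_h\|\bar A_h\|^2\big)^{1/2}$. Here $\bar A_h$ is the centered data matrix of cluster $h$. By Lemma 1, the distances are at least $\Delta/2-o(1)$, and the required bound is $o(1)$. That relaxation therefore certifies the planted clustering for every fixed $\Delta>0$. The instances of Theorem 2 are thus hard for concavity cuts although they can be solved in polynomial time.

**Conclusion** For two balls, concavity cuts give certificates of bounded length above $\Delta^*$ and do not below it. Below $\Delta^*$ the length is exponential when $n=O(d)$. We have not determined the threshold for $k\ge3$, nor shown exponential growth when $n$ is much larger than $d$. The certificates of Theorem 4 use freely placed cones, and we do not know whether cones at vertices reach the same threshold.
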